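# Worst-Case Limits of Linear and Semidefinite Heuristics for Reducing the Covering Number in POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP can be solved approximately in time polynomial in the covering number of the beliefs that its heuristics leave unpruned. We ask how large a heuristic must be to make this number small. We consider uniformly improvable upper bounds represented by linear or semidefinite programs, which may be tailored to the model, its rewards and its initial belief. For every $\beta>0$, we construct POMDPs, with discount factors approaching one, in which the size of any such heuristic plus the remaining covering number is at least $C^{1-\beta}$. Here $C$ is the covering number without heuristics. Yet the optimal policy visits only two beliefs. The exponent is optimal: in every POMDP, a uniformly improvable heuristic given by $C+2|S|$ linear inequalities attains the required accuracy at the initial belief. The same lower bound holds for the size of the heuristic plus the number of point-based updates, under convex and Lipschitz interpolation.

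## 1. Introduction

Planning in a partially observable Markov decision process (POMDP) is a search over beliefs, whose number can grow exponentially with the horizon. Point-based solvers contain this growth by sharing values among beliefs and by pruning with bounds on the optimal value (Smith & Simmons, 2005; Kurniawati et al., 2008; Poupart et al., 2011).

The *covering number* accounts for both devices. Hsu et al. (2007) bounded the cost of planning by the covering number $C$ of the reachable beliefs. Zhang, Hsu and Lee (2014) replaced $C$ by the covering number $\mathcal C^{g,U}_{f,L}$ of the beliefs that survive pruning by an upper bound heuristic $g$ and a lower bound heuristic $f$. They accordingly proposed attacking hard problems by designing heuristics that make this number small.

Their analysis does not charge for the heuristic, and an exact heuristic removes the need to search. The reach of the proposal therefore depends on what a *compact* heuristic can do. We measure an upper bound by the size of a semidefinite program (SDP) that represents it. QMDP, the fast informed bound and point-set interpolation all have small representations of this kind.

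We show that, in the worst case, such heuristics save almost nothing. Assume, as Zhang et al. do, that the upper bound is uniformly improvable. For every $\beta>0$, there are POMDPs in which every such heuristic of size $m$ satisfies
$$m+\mathcal C^{g,U}_{f,L}\ \ge\ C^{1-\beta},$$
even when the lower bound is exact (Theorem 1). In one family the permitted error can be 99% of $R_{\max}/(1-\gamma)$. In another the error is smaller, but the model and horizon are only polylogarithmic in $C$.

We also show that size $C+2|S|$ always suffices (Theorem 2). Uniform improvability can be dropped if one heuristic must serve many initial beliefs (Theorem 3). Finally, point-based updates with convex and Lipschitz interpolation do not avoid the bound, wherever they are performed (Theorem 4).

The main idea is to put many planning problems inside one POMDP. The agent first writes a word and then writes a table that scores it. A uniformly improvable heuristic that prunes a word must bound its score under all tables. We prove that an SDP can do this for only slightly more words than its size.

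## 2. Preliminaries

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, a transition function $T$, an observation function $\Omega$, rewards $R$, and a discount factor $\gamma\in(0,1)$. We write $\mathcal B$ for the belief simplex, $b_0$ for the initial belief, and $\|\cdot\|$ for the $L^1$ norm. Let $R_{\max}=\max|R(s,a)|$ and $L=R_{\max}/(1-\gamma)$.

The vector $(M_{a,z}b)(s')=\Omega(a,s',z)\sum_sT(s,a,s')b(s)$ is the unnormalized successor of $b$. With value functions extended homogeneously, the Bellman operator is
$$HV(b)=\max_a\Big[R(\cdot,a)\cdot b+\gamma\sum_zV(M_{a,z}b)\Big].$$
Its fixed point $V^*$ is a supremum of linear functions with coefficients in $[-L,L]$. Hence $V^*$ is convex and $L$-Lipschitz.

Heuristics supply real-valued bounds $V^L_f\le V^*\le V^U_g$ on $\mathcal B$. We obtain $Q^U_g$ from $V^U_g$ by one-step lookahead. The upper bound is *uniformly improvable* if $HV^U_g\le V^U_g$.

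We use the search spaces of Zhang et al. (2014). The set $\mathcal R(b_0)$ contains all reachable beliefs, and $\mathcal R^*(b_0)$ contains those reachable by optimal actions. For an accuracy $\epsilon>0$, the set $\mathcal R^{g,U}_{f,L}(b_0)$ contains the beliefs reachable when action $a$ is allowed at a belief $b$ of depth $j$ only if
$$Q^U_g(b,a)\ge V^*(b)\qquad\text{and}\qquad V^U_g(b)-V^L_f(b)>\epsilon/\gamma^j. \tag{1}$$

The $\rho$-covering number of a set is the least number of balls of radius $\rho$ that cover it. For $\mathcal R(b_0)$ and $\mathcal R^{g,U}_{f,L}(b_0)$ we denote it by $\mathcal C(\rho)$ and $\mathcal C^{g,U}_{f,L}(\rho)$. Throughout,
$$h=\log_\gamma\frac{\epsilon}{2L},\qquad \delta=\frac{(1-\gamma)\epsilon}{2\gamma L},\qquad C=\mathcal C(\delta/2).$$
These are the horizon and radius of Zhang et al.

**Definition 1.** *An SDP function of order $m\ge1$ is a function on $\mathcal B$ of the form*
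$$V(b)=\inf\{v:(b,v,X)\in\mathcal L,\ X\succeq0\},$$
*where $X$ is a symmetric $m\times m$ matrix, $\mathcal L$ is an affine subspace, and $\inf\emptyset=+\infty$. An upper bound $V^U_g$ has size at most $m$ if there are SDP functions $V_i\ge V^*$, with orders summing to at most $m$, such that $\min_iV_i\le V^U_g$.*

A linear program with $m$ inequalities corresponds to diagonal $X$. Thus QMDP and the fast informed bound (Hauskrecht, 2000) have size at most $|A|$. The tighter informed bound (Krale et al., 2025) has size $O(|A|^2|Z|)$. Sawtooth or convex-hull interpolation over $j$ points has size at most $j+|S|$.

The programs may have arbitrary real coefficients, may depend on the whole planning problem, and may take any amount of time to find.

## 3. Related Work

Zhang et al. (2014) approximate $V^*(b_0)$ in time $O(h\,\mathcal C^{g,U}_{f,L}(\delta/2)^2)$, suppressing factors in the model size. For their algorithm PGVI, they state a bound of $h^2\mathcal C^{g,U}_{f,L}(\delta/2)|A||Z|$ updates. Hsu et al. (2007) showed that planning remains NP-hard when the optimally reachable space has a small cover. That result concerns finding a solution, and does not exclude a small heuristic supplied by someone who knows it. Our bounds concern existence and use no complexity assumption.

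In classical search, Korf (1997) suggested that the memory of a heuristic divides the search time. In our examples the two resources trade off essentially additively. Helmert and Röger (2008) showed that almost perfect heuristics can leave exponentially large searches. They fix the error of the heuristic, whereas we fix its size.

Our tools come from extension complexity. Fiorini et al. (2012) and Gouveia et al. (2013) related SDP representations to matrix factorizations. Lee, Raghavendra and Steurer (2015) bounded such factorizations using sum-of-squares degree, and Kothari and Lin (2026) obtained exponential bounds for constraint satisfaction. For the quadratic function used below, Theorem 1.8 of Lee et al. gives roughly the fourth root of the number of rows. We need an exponent near one, for every subset of the rows. For exact linear representations of certain polytopes, Kwan et al. (2022) obtained an exponent near one.

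Lemma 3 follows the proof scheme of Lee et al. It gains the larger exponent by discarding rows of large trace and by indexing the table with tuples of symbols. Extracting a separating set from the middle of a certificate is an idea from feasible interpolation (Krajíček, 1997).

## 4. Size of Heuristics That Reduce the Covering Number

The most favorable case for heuristics would seem to be a tiny optimally reachable space together with an exact lower bound. Our first theorem applies to this case.

**Theorem 1.** *Let $\beta\in(0,1)$. There are families of POMDPs with $|A|=3$, $|Z|=1$, $L=1$, $|\mathcal R^*(b_0)|=2$, $\gamma\to1$ and $C\to\infty$, in which every uniformly improvable upper bound of size at most $m$ and every lower bound satisfy*
$$m+\mathcal C^{g,U}_{f,L}(\delta)\ \ge\ C^{1-\beta}.$$
*The family can be chosen to have either of the following properties:*

*(a) $\epsilon$ is any prescribed constant in $(0,1)$, and $|S|,h\le C^\beta$;*

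*(b) $|S|$, $h$ and $1/\epsilon$ are bounded by a polynomial in $\log C$, whose degree depends on $\beta$.*

The inequality remains true at smaller radii, and when only the first condition in (1) is used for pruning. We prepare the proof with three lemmas and a construction.

### 4.1. Factorizations and Pseudo-Densities

The first lemma is a form of the factorization theorem (Fiorini et al., 2012; Gouveia et al., 2013).

**Lemma 1.** *Let $Y$ be an affine map from a finite-dimensional affine space to symmetric $r\times r$ matrices, with $\mathcal K=\{\xi:Y(\xi)\succeq0\}$ nonempty. There are matrices $\mathbf A(\xi)\succeq0$ of order $r+1$, for $\xi\in\mathcal K$, such that every affine function nonnegative on $\mathcal K$ equals $\operatorname{Tr}(\mathbf A(\xi)\mathbf B)$ on $\mathcal K$ for some $\mathbf B\succeq0$.*

*Proof.* Choose $\xi_0\in\mathcal K$ maximizing the rank of $Y$. Taking midpoints shows that the range of $Y(\xi_0)$ contains that of $Y(\xi)$ for every $\xi\in\mathcal K$. Restrict $\xi$ to the affine hull of $\mathcal K$, and restrict $Y$ to this range. Then $\xi_0$ is strictly feasible.

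By SDP duality, an affine $\psi\ge0$ on $\mathcal K$ can be written as $\operatorname{Tr}(Y(\xi)\mathbf B')+\inf_{\mathcal K}\psi$ with $\mathbf B'\succeq0$. Take $\mathbf A(\xi)=\operatorname{diag}(Y(\xi),1)$, padded with zeros. □

Expectations over Boolean cubes are uniform. We call $D:\{\pm1\}^n\to\mathbb R$ a *$c$-pseudo-density* if $\mathbb E D=1$ and $\mathbb E[Dp^2]\ge0$ for every polynomial $p$ of degree at most $cn$. We use two published examples.

**Lemma 2.** *(a) (Grigoriev, 2001b; Schoenebeck, 2008) For every $\theta>0$ there is $c\in(0,1)$ such that the following holds for all large $n$. Some average $\phi$ of signed monomials of degree three satisfies $\phi\le\theta$ on $\{\pm1\}^n$, while $\mathbb E[D\phi]=1$ for some $c$-pseudo-density $D$.*

*(b) (Grigoriev, 2001a; Lee et al., 2015, Section 5.1) For odd $n\ge3$, there is a $\frac12$-pseudo-density $D$ with $|D|\le n^{3/2}$ and $\mathbb E[D(x)(\sum_ix_i)^2]=0$.*

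### 4.2. Words and Tables

Let $q\ge2$ be a power of two, and let $k,d$ be positive integers. Put $\Sigma=\{\pm1\}^{\log_2q}$. A *word* is an element $u\in\Sigma^k$, also viewed as a string of $\ell=k\log_2q$ bits. There are $N=q^k$ words.

An *index* is a tuple $e=(i_1,\dots,i_d)\in\{1,\dots,k\}^d$, so there are $n=k^d$ indices. Write $u_e=(u_{i_1},\dots,u_{i_d})$. A *cell* is an index paired with an element of $\Sigma^d$, and a *table* $w$ assigns a sign to each cell. The word $u$ *reads* the $n$ distinct cells $(e,u_e)$ and obtains
$$x(u,w)=\big(w(e,u_e)\big)_e\in\{\pm1\}^n.$$
For fixed $u$ and uniform $w$, this vector is uniform.

**Lemma 3.** *Let $c,\kappa\in(0,1)$, and let $D$ be a $c$-pseudo-density with $|D|\le\Delta$. Put*
$$\sigma=\frac{\kappa}{16\Delta},\qquad t=\Big\lceil\frac{\ln(N+1)}{2\sigma}\Big\rceil,\qquad \Gamma=\frac{8}{\sigma^{2}}(2dtn)^kN^{1-c^{1/d}}.$$
*Let $G$ be a set of words. Suppose that matrices $\mathbf A_u,\mathbf B_w\succeq0$ of order $r$ satisfy, for all $u\in G$ and all tables $w$,*
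$$\operatorname{Tr}(\mathbf A_u\mathbf B_w)\le2,\qquad \mathbb E_w\big[D(x(u,w))\operatorname{Tr}(\mathbf A_u\mathbf B_w)\big]\le-\kappa.$$
*Then $|G|\le r\Gamma$.*

*Proof.* We may assume $G\ne\emptyset$ and $r\le N$. We will find a low-degree matrix polynomial on which a certain quadratic form is negative. We then show that only a small part of the polynomial can account for this.

*Normalization.* Restrict all matrices to the range of $\mathbf S=\sum_{u\in G}\mathbf A_u$, which can only decrease $r$. Replace $\mathbf A_u$ by $\mathbf S^{-1/2}\mathbf A_u\mathbf S^{-1/2}$ and $\mathbf B_w$ by $\mathbf S^{1/2}\mathbf B_w\mathbf S^{1/2}$. The hypotheses are preserved, and now
$$\sum_{u\in G}\mathbf A_u=\mathbf I,\qquad \operatorname{Tr}\mathbf B_w\le2|G|.$$
The set $G'=\{u\in G:\operatorname{Tr}\mathbf A_u\le2r/|G|\}$ contains at least half of $G$. Define
$$\mathbf F(w)=\frac1\Delta\sum_{u\in G'}D(x(u,w))\,\mathbf A_u .$$
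Then $-\mathbf I\preceq\mathbf F\preceq\mathbf I$, and the entries of $\mathbf F$ have degree at most $n$ in $w$.

Let $\nu(w)=\max\{0,-\lambda_{\min}(\mathbf F(w))\}$. We have
$$-2|G|\,\mathbb E\nu\le\mathbb E\operatorname{Tr}(\mathbf F(w)\mathbf B_w)\le-\frac{\kappa|G|}{2\Delta},$$
so $\mathbb E\nu\ge4\sigma$.

*A low-degree witness.* Put $\mathbf P=(\mathbf I-\mathbf F)^t$ and $\zeta=\mathbb E\operatorname{Tr}\mathbf P^2$. Pointwise, $\operatorname{Tr}\mathbf P^2\ge(1+\nu)^{2t}-1$. Since $\Delta\ge1$, we have $\sigma\le1/16$, and therefore $1+4\sigma\ge(1+\sigma)\exp(\sigma)$. Jensen's inequality and the choice of $t$ give
$$\zeta\ge(1+4\sigma)^{2t}-1\ge(N+1)(1+\sigma)^{2t}-1\ge r(1+\sigma)^{2t}.$$

Let $\lambda\ge0$ be a uniformly chosen eigenvalue of $\mathbf I-\mathbf F(w)$, with $w$ uniform. Then $\mathbb E\lambda^{2t}=\zeta/r$, and
$$\mathbb E\lambda^{2t+1}\ge(\mathbb E\lambda^{2t})^{1+1/(2t)}\ge(1+\sigma)\zeta/r.$$
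Consequently,
$$\mathbb E\operatorname{Tr}(\mathbf F\mathbf P^2)=r\,\mathbb E[(1-\lambda)\lambda^{2t}]\le-\sigma\zeta. \tag{2}$$

*Counting words.* Expand $\mathbf P(w)=\sum_\alpha\widehat{\mathbf P}_\alpha w^\alpha$. Here $\alpha$ ranges over sets of at most $tn$ cells, and $w^\alpha$ is the product of their signs. Call $u$ *heavy for $\alpha$* if it reads more than $cn$ cells of $\alpha$.

At most $dtn$ symbols of $\Sigma$ occur in the cells of $\alpha$. Let $I$ be the set of positions at which $u$ has one of these symbols. If $(e,u_e)\in\alpha$, then $e\in I^d$. A heavy word thus has $|I|^d>ck^d$, that is, $|I|>c^{1/d}k$. Each $I$ arises from at most $(dtn)^{|I|}q^{k-|I|}$ words. Summing over $I$, the number of words heavy for $\alpha$ is at most
$$W=(2dtn)^kN^{1-c^{1/d}}.$$

*Removing the heavy terms.* For each $u\in G'$, write $\mathbf P=\mathbf P^{\rm lo}_u+\mathbf P^{\rm hi}_u$, where $\mathbf P^{\rm hi}_u$ collects the terms for which $u$ is heavy. On families $\mathbf Y=(\mathbf Y_u)$ of matrix functions, consider the Euclidean seminorm
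$$|\mathbf Y|^2=\sum_{u\in G'}\mathbb E\|\mathbf A_u^{1/2}\mathbf Y_u\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Parseval's identity gives $|\mathbf P^{\rm lo}|^2\le|\mathbf P|^2\le\zeta$ and
$$|\mathbf P^{\rm hi}|^2\le\sum_\alpha\|\widehat{\mathbf P}_\alpha\|_F^2\sum_{u\in G'\text{ heavy for }\alpha}\operatorname{Tr}\mathbf A_u\le\frac{2rW}{|G|}\,\zeta .$$

Fix the signs of the cells that $u$ does not read. Every entry of $\mathbf A_u^{1/2}\mathbf P^{\rm lo}_u$ is then a polynomial of degree at most $cn$ in $x(u,w)$. Hence
$$\mathbb E\big[D(x(u,w))\|\mathbf A_u^{1/2}\mathbf P^{\rm lo}_u\|_F^2\big]\ge0.$$
Subtracting these terms, and using $|D|\le\Delta$ and the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}
\mathbb E\operatorname{Tr}(\mathbf F\mathbf P^2)&\ge\sum_{u\in G'}\mathbb E\Big[\frac{D(x(u,w))}{\Delta}\Big(\|\mathbf A_u^{1/2}\mathbf P\|_F^2-\|\mathbf A_u^{1/2}\mathbf P_u^{\rm lo}\|_F^2\Big)\Big]\\
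&\ge-|\mathbf P^{\rm hi}|\,\big(|\mathbf P|+|\mathbf P^{\rm lo}|\big)\\
&\ge-2\zeta\sqrt{2rW/|G|}.
\end{aligned}$$
Comparison with (2) yields $|G|\le8rW/\sigma^2=r\Gamma$. □

### 4.3. The POMDPs

The hidden state holds a random *test* $(\pi,e_1,\dots,e_K)$, consisting of a payoff function $\pi:\{\pm1\}^K\to[-1,1]$ and $K$ indices. Its mean payoff is $\phi(x)=\mathbb E\,\pi(x_{e_1},\dots,x_{e_K})$. The two families use different tests.

- **Family (a).** Put $\theta=\kappa=(1-\epsilon)/4$ and $K=4$. The index $e_1$ is uniform and is ignored by $\pi$. The sign and the other indices in $\pi=\pm x_{e_2}x_{e_3}x_{e_4}$ are drawn from the average in Lemma 2(a).
- **Family (b).** Take $k\ge3$ odd and $K=2$. The indices are independent and uniform, and $\pi=1/n^2-x_{e_1}x_{e_2}/2$. Thus $\phi(x)=1/n^2-(\sum_ex_e)^2/(2n^2)$. Put $\theta=1/(2n^2)$ and $\epsilon=\kappa=1/(8n^2)$.

A sum of an odd number of signs is nonzero. In both families, the pseudo-density $D$ from Lemma 2 therefore gives
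$$\phi\le\theta\ \text{ everywhere},\qquad \mathbb E[D\phi]=\theta+\epsilon+3\kappa\le1. \tag{3}$$

**Dynamics.** Let $J=\ell+nq^d$ and $\gamma=1-\kappa/J$, so that $\gamma^J\ge1-\kappa$. There is one observation. The actions are $+1$, $-1$ and *stop*.

Two absorbing states pay $1-\gamma$ and $-(1-\gamma)$ per step. To *cash* a number $v\in[-1,1]$ means to receive $(1-\gamma)v$ and move to these states with probabilities $(1+v)/2$ and $(1-v)/2$. Its total value is $v$. There are no other rewards, so $L=1$.

Every other state consists of a clock in $\{0,\dots,J\}$, a payoff function, and $K$ *probes*. A probe is either an index with a register in $\Sigma^d$, or a single sign. Initially the clock is zero, the test is random, and the probes hold its indices with all register bits set to $+1$.

At a nonabsorbing state, *stop* cashes $\theta$. The other two actions advance the clock and act as follows.

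1. The first $\ell$ actions spell a word $u$. A probe with index $e$ copies the bits of $u_e$ into its register as they appear.
2. The next $nq^d$ actions spell a table $w$, in a fixed order of cells. When the cell named by a probe's index and register appears, the probe is replaced by that cell's sign. A sign never changes.
3. At clock $J$, either action cashes the payoff of the $K$ signs. If some probe is not a sign, which cannot happen from $b_0$, it cashes zero.

Writing $u$ and $w$ and then cashing has expected value $\gamma^J\phi(x(u,w))$. With one observation, a policy is an action sequence. By (3) and $\theta>0$, every reachable nonterminal belief has optimal value $\theta$. Before clock $J$, stopping is the unique optimal action at these beliefs. In particular, $|\mathcal R^*(b_0)|=2$, and the lower bound given by always stopping is exact at $b_0$.

**Covering number.** For a string $y$ of at most $\ell$ bits, let $b_y$ be the belief after writing $y$. Suppose that words $u$ and $u'$ differ at position $i$. Consider the event that the first probe's index begins with $i$ and its register begins with $u_i$. It has probability $1/k$ under $b_u$ and zero under $b_{u'}$. Since $\delta\le\kappa/J<1/k$,
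$$\|b_u-b_{u'}\|\ge2/k>2\delta. \tag{4}$$

Given $u$ and a clock value above $\ell$, the belief is determined by the signs read so far. There are at most $\Lambda=2^n$ possibilities. In family (b) we can take $\Lambda=n+1$. Indeed, the probes are independent and identically distributed, and they forget their indices on reading, so only the number of positive signs matters.

Counting terminal beliefs as well, we obtain
$$|\mathcal R(b_y)|\le(J+3)\Lambda\,N/2^{|y|}. \tag{5}$$
Also, $|S|\le2(J+1)(nq^d+2)^K+2$ and $h\le(J/\kappa)\ln(2/\epsilon)$.

**Parameters.** Let $\eta=\beta/10$. The constant $c$ of Lemma 2 does not depend on $n$, so we can fix $d$ with $1-c^{1/d}\le\eta/2$. We claim that both families can be arranged to have $N\to\infty$ and
$$\Gamma,\quad |S|+2,\quad (J+3)\Lambda,\quad h\ \le\ N^\eta. \tag{6}$$

In family (a), fix $k>5d/\eta$ large enough for Lemma 2(a), and let $q\to\infty$. Then $\Delta$, $\sigma$ and $\Lambda$ are constants. We have $\Gamma=O((\log q)^kN^{\eta/2})$, $|S|=O(q^{5d})$ and $J,h=O(q^d)$. This gives (6).

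In family (b), let $k\to\infty$ through odd values, and let $q$ be the least power of two above $k^{3(5d+2)/\eta}$. Take $\Delta=n^2$. Then $t=O(n^4k\log k)$, so for large $k$,
$$2dtn\le k^{5d+2}\le q^{\eta/3}.$$
Hence $\Gamma\le k^{O(1)}N^{5\eta/6}$. The other quantities in (6), and $1/\epsilon$, are polynomial in $k$. This again gives (6).

Combining (4)–(6), we have
$$N\le C\le|\mathcal R(b_0)|\le N^{1+\eta}. \tag{7}$$
Since $k\le\log_2C$, the families have properties (a) and (b) of Theorem 1, respectively.

### 4.4. The Lower Bound

Fix an upper bound $V^U_g$. Call a string $y$ of at most $\ell$ bits *settled* if
$$\gamma^{|y|}V^U_g(b_y)\le\theta+\epsilon.$$
The next lemma says that few strings are settled and that pruning requires one. It does not assume uniform improvability.

**Lemma 4.** *Let $V^U_g$ have size at most $m$.*

*(i) At most $mN^{2\eta}$ strings of each length $j\le\ell$ are settled.*

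*(ii) Let $y$ be a prefix of a word $u$. If no prefix of $u$ of length at least $|y|$ is settled, then $b_u\in\mathcal R^{g,U}_{f,L}(b_y)$ for every lower bound.*

*Proof.* (i) Let $V_i$ be one of the SDP functions in Definition 1, with order $m_i$ and subspace $\mathcal L_i$. Consider the strings $y$ of length $j$ with $\gamma^jV_i(b_y)\le\theta+\epsilon$. Pad each with $+1$ bits to a word $\bar y$, and let $G$ be the resulting set of words. Suppose that $G$ is nonempty.

For each table $w$, consider the policy that plays $+1$ for $\ell-j$ steps, then plays $w$, and then plays $+1$ forever. Its value $\psi_w$ is linear and is at most $V^*$ on all of $\mathcal B$. So $\gamma^j(v-\psi_w(b))$ is nonnegative on
$$\mathcal K=\{(b,v,X)\in\mathcal L_i:b\in\mathcal B,\ X\succeq0\}.$$
This set is defined by affine equations and a matrix inequality of order $m_i+|S|$.

For each $\bar y\in G$, choose $(b_y,v_y,X_y)\in\mathcal K$ with $\gamma^jv_y\le\theta+\epsilon+\kappa$. Lemma 1 gives positive semidefinite matrices of order $m_i+|S|+1$ such that
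$$\operatorname{Tr}(\mathbf A_{\bar y}\mathbf B_w)=\gamma^jv_y-\gamma^J\phi(x(\bar y,w))\le2.$$
By (3) and $\gamma^J\ge1-\kappa$,
$$\mathbb E_w\big[D(x(\bar y,w))\operatorname{Tr}(\mathbf A_{\bar y}\mathbf B_w)\big]\le(\theta+\epsilon+\kappa)-(\theta+\epsilon+2\kappa)=-\kappa.$$
Lemma 3 and (6) now give $|G|\le(m_i+|S|+1)\Gamma\le m_iN^{2\eta}$. Every settled string is counted for some $i$, so summing over $i$ proves (i).

(ii) Let $y'$ be a prefix of $u$ of length $j\ge|y|$. Its depth below $b_y$ is at most $j$. Since $y'$ is unsettled and $V^*(b_{y'})=\theta$,
$$V^U_g(b_{y'})>(\theta+\epsilon)/\gamma^j\ge V^L_f(b_{y'})+\epsilon/\gamma^j.$$
If $a$ is the next bit of $u$, then $y'a$ is unsettled as well. Thus $Q^U_g(b_{y'},a)=\gamma V^U_g(b_{y'a})>\theta$. Both conditions in (1) hold along the path. □

*Proof of Theorem 1.* Uniform improvability gives $V^U_g(b_y)\ge\gamma V^U_g(b_{ya})$. Hence every extension of a settled string is settled, and an unsettled word has no settled prefix. Lemma 4 and (4) give
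$$\mathcal C^{g,U}_{f,L}(\delta)\ge N-mN^{2\eta}.$$
Using (7), we conclude that
$$m+\mathcal C^{g,U}_{f,L}(\delta)\ge N^{1-2\eta}\ge C^{1-3\eta}\ge C^{1-\beta}.\qquad\square$$

### 4.5. Tightness and the Role of Uniform Improvability

The exponent in Theorem 1 cannot exceed one. This follows by combining the packing argument of Hsu et al. (2007) with a Lipschitz envelope of the kind used by Horák et al. (2017).

**Theorem 2.** *For every POMDP, initial belief $b_0$ and $\epsilon>0$, there is a uniformly improvable upper bound, given by a linear program with at most $C+2|S|$ inequalities, such that $V^U_g(b_0)\le V^*(b_0)+\epsilon$. If the lower bound is exact at $b_0$, then $\mathcal R^{g,U}_{f,L}(b_0)=\{b_0\}$.*

*Proof.* Choose a maximal set of reachable beliefs $p_i$ that contains $b_0$ and has pairwise distances above $\delta$. It has at most $C$ points, and every reachable belief is within $\delta$ of one of them. Define
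$$V^U_g(b)=\min_{\mu\ge0}\Big\{\sum_i\mu_i\big(V^*(p_i)+\epsilon\big)+L\Big\|b-\sum_i\mu_ip_i\Big\|\Big\}.$$
This is a linear program of the stated size, and $V^U_g(b_0)\le V^*(b_0)+\epsilon$.

The function $V^U_g$ is convex, homogeneous and $L$-Lipschitz. It dominates every function with these three properties that is at most $V^*(p_i)+\epsilon$ at each $p_i$. In particular, $V^U_g\ge V^*$.

The function $HV^U_g$ also has the three properties, since $\sum_z\|M_{a,z}x\|\le\|x\|$ and $R_{\max}+\gamma L=L$. At each reachable belief, comparison with a nearby $p_i$ gives $V^U_g\le V^*+\epsilon+2L\delta$. Therefore
$$HV^U_g(p_i)\le V^*(p_i)+\gamma\epsilon+2\gamma L\delta=V^*(p_i)+\epsilon.$$
Hence $HV^U_g\le V^U_g$. With a lower bound exact at $b_0$, the second condition in (1) fails at the root. □

For a single initial belief, Theorem 1 needs uniform improvability. The upper bound $V^*(b_0)+L\|b-b_0\|$ has size at most $2|S|$ and simply stores the answer. This shortcut fails when the heuristic is reused.

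**Theorem 3.** *Each POMDP constructed for Theorem 1 has a finite set of initial beliefs, each with two optimally reachable beliefs and $\mathcal C(\delta/2)\ge C^{1/3}$, with the following property. For every upper bound of size at most $m$, uniformly improvable or not, and every lower bound,*
$$m+\mathcal C^{g,U}_{f,L}(\delta)\ge\mathcal C(\delta/2)^{1-\beta}$$
*holds for at least half of these beliefs. Here the covering numbers $\mathcal C$ are taken from the belief in question.*

*Proof.* Take the beliefs $b_y$ with $|y|=\lceil\ell/2\rceil$. There are at least $\sqrt N$ of them, and each $y$ extends to at least $\sqrt N/2$ words. By (4)–(6), their covering numbers lie between $\sqrt N/2$ and $N^{1/2+\eta}$. Since $N^\eta\ge4$, (7) gives $\sqrt N/2\ge C^{1/3}$.

By Lemma 4(i), there are at most $(\ell+1)mN^{2\eta}\le mN^{3\eta}$ settled strings in total. Suppose that $mN^{3\eta}\le\sqrt N/2$. Then at least half of the strings $y$ are unsettled and have no settled extension. For these, Lemma 4(ii) and (4) give $\mathcal C^{g,U}_{f,L}(\delta)\ge\sqrt N/2$.

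Otherwise $m>N^{1/2-3\eta}/2$. In either case, for at least half of the beliefs,
$$m+\mathcal C^{g,U}_{f,L}(\delta)\ge N^{1/2-4\eta}\ge\big(N^{1/2+\eta}\big)^{1-\beta}.\qquad\square$$

## 5. Point-Based Updates

A point-based solver improves its upper bound as it searches. It might therefore finish after far fewer updates than the covering number left by its initial heuristic, perhaps by updating at well-chosen unreachable beliefs. We show that convex and Lipschitz interpolation do not allow this in our examples.

### 5.1. Interpolating Planners

Suppose that a planner has stored pairs $(p_1,\hat v_1),\dots,(p_j,\hat v_j)$ of beliefs and values. Let $U_j$ be the largest convex $L$-Lipschitz function on $\mathcal B$ such that $U_j\le V^U_g$ and $U_j(p_i)\le\hat v_i$ for $i\le j$.

We call the planner *interpolating* if its upper bound after $j$ updates is at least $U_j$, and its next update stores a value $\hat v_{j+1}\ge HU_j(p_{j+1})$. The beliefs $p_j$ are arbitrary. By induction, $U_j\ge V^*$.

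This model includes sawtooth and convex-hull interpolation, and hence the point-based updates of HSVI2, SARSOP and PGVI. It also includes copying a value from a nearby packing point with the Lipschitz error added.

### 5.2. Convergence

**Theorem 4.** *In the POMDPs constructed for Theorem 1, let an interpolating planner start from a uniformly improvable upper bound of size at most $m$. If its upper bound at $b_0$ is at most $V^*(b_0)+\epsilon$ after $M$ updates, then $m+M\ge C^{1-\beta}$.*

*Proof.* We show that $U=U_M$ is itself a small uniformly improvable heuristic. Recall that $L=1$.

With one observation, belief updates are linear and nonexpansive. Thus $HU$ is convex and $1$-Lipschitz. Moreover,
$$HU\le HV^U_g\le V^U_g,\qquad HU(p_j)\le HU_{j-1}(p_j)\le\hat v_j.$$
The maximality of $U$ gives $HU\le U$.

To bound the size of $U$, we use the disjunctive formulation of a convex hull (Balas, 1979). Let $V_i$ and $\mathcal L_i$ be the functions and subspaces given for $V^U_g$ by Definition 1, omitting any $V_i$ that is identically $+\infty$. Let $\bar V(b)$ be the infimum of
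$$\sum_iv_i+\sum_j\mu_j\hat v_j+\Big\|b-\sum_ib_i-\sum_j\mu_jp_j\Big\|$$
subject to
$$(b_i,v_i,X_i,\lambda_i)\in\operatorname{span}(\mathcal L_i\times\{1\}),\qquad X_i\succeq0,\qquad b_i\ge0,\qquad \mu\ge0,$$
$$\sum_sb_i(s)=\lambda_i,\qquad\sum_i\lambda_i+\sum_j\mu_j=1.$$
This is an SDP function of order at most $m(1+|S|)+M+2|S|\le4|S|(m+M)$.

If $\lambda_i>0$, then $v_i\ge\lambda_iV^*(b_i/\lambda_i)$. If $\lambda_i=0$, then $b_i=0$, and any positive multiple of $(0,v_i,X_i)$ can be added to a feasible point of the program for $V_i$. Since $V_i\ge V^*$, this forces $v_i\ge0$. The convexity and Lipschitz property of $V^*$ now imply $\bar V\ge V^*$.

The function $\bar V$ is convex and $1$-Lipschitz. It satisfies $\bar V\le\min_iV_i\le V^U_g$ and $\bar V(p_j)\le\hat v_j$. Hence $\bar V\le U$, and $U$ has size at most $4|S|(m+M)$.

Finally, $U(b_0)\le\theta+\epsilon$, so the empty string is settled for $U$. By uniform improvability, all $N$ words are settled. Lemma 4(i) and (6) give
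$$N\le4|S|(m+M)N^{2\eta}\le(m+M)N^{4\eta}.$$
By (7), $m+M\ge C^{1-5\eta}\ge C^{1-\beta}$. □

By (7), the same proof works with $|\mathcal R(b_0)|$ in place of $C$, and hence with any smaller covering radius. Consider family (b) with an initial heuristic of polynomial size. The update bound stated for PGVI is linear in the covering number. Theorem 4 shows that no interpolating planner can lower that exponent to a constant below one, even at the cost of a factor polynomial in $|S|$, $h$ and $1/\epsilon$.

## 6. Conclusion

We have determined the worst-case exponent for the size of a uniformly improvable semidefinite heuristic plus the covering number it leaves. In the examples, this sum is nearly the covering number of the whole reachable space. Storing one value per packing point is then nearly as economical as any such heuristic.

The examples use growing state spaces and discount factors near one. The bounds do not apply to heuristics that are cheap to evaluate but large in the sense of Definition 1, as a general nonconvex network may be. A general guarantee of a polynomial saving would need heuristics of that kind, or assumptions on the POMDP beyond a small optimally reachable space.

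## References

Balas, E. Disjunctive programming. *Annals of Discrete Mathematics*, 5, 1979.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. Linear vs. semidefinite extended formulations: Exponential separation and strong lower bounds. In *STOC*, 2012.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2), 2013.

Grigoriev, D. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10(2), 2001a.

Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001b.

Hauskrecht, M. Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 13, 2000.

Helmert, M. and Röger, G. How good is almost perfect? In *AAAI*, 2008.

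Horák, K., Bošanský, B., and Pěchouček, M. Heuristic search value iteration for one-sided partially observable stochastic games. In *AAAI*, 2017.

Hsu, D., Lee, W. S., and Rong, N. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

Korf, R. E. Finding optimal solutions to Rubik's Cube using pattern databases. In *AAAI*, 1997.

Kothari, P. K. and Lin, A. D. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

Krajíček, J. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic*, 62(2), 1997.

Krale, M., Koops, W., Junges, S., Simão, T. D., and Jansen, N. Tighter value-function approximations for POMDPs. In *AAMAS*, 2025.

Kurniawati, H., Hsu, D., and Lee, W. S. SARSOP: Efficient point-based POMDP planning by approximating optimally reachable belief spaces. In *RSS*, 2008.

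Kwan, M., Sauermann, L., and Zhao, Y. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022.

Lee, J. R., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015. Numbering as in arXiv:1411.6317.

Poupart, P., Kim, K.-E., and Kim, D. Closing the gap: Improved bounds on optimal POMDP solutions. In *ICAPS*, 2011.

Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

Smith, T. and Simmons, R. Point-based POMDP algorithms: Improved analysis and implementation. In *UAI*, 2005.

Zhang, Z., Hsu, D., and Lee, W. S. Covering number for efficient heuristic-based POMDP planning. In *ICML*, 2014.
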